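# An Exact Network Criterion for Unique Equilibrium in Trade Games with Contagion and Monotone Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

In a wildlife trade network, infection travels downstream with the goods, and the pressure to prevent it travels upstream as buyers reject infected stock. Whether this feedback has one equilibrium or several decides whether risk can be predicted from incentives alone. We study the game of McAlister, Brunner, Galvin and Fefferman on acyclic networks, with their formula for long-run infection probabilities. We assume that buyers screen their purchases, that the payoff from a completed trade does not depend on the partner, and that best responses are unique and react monotonically to exposure and scrutiny. The reactions may be arbitrarily strong. We prove that every such game on a network has exactly one pure Nash equilibrium if and only if no minor of the network's path matrix can change sign. On every other network, some such game has two locally attracting equilibria. Uniqueness holds for all trade volumes exactly when every undirected cycle that passes straight through a trader has an odd number of local sources, and this can be tested in polynomial time. We also show that finding an approximate equilibrium in this class is PPAD-hard, already with three tiers.

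**Highlights**

- For games with monotone screening, we characterize the acyclic networks that guarantee a unique pure equilibrium
- When trade volumes are unknown, the criterion is a parity condition on cycles
- One tier of distributors is enough to make equilibrium computation PPAD-hard

## 1. Introduction

Disease risk in animal trade is produced jointly by transmission and by the choices of traders. A seller's precautions determine what its customers receive, and the customers' vigilance determines what those precautions are worth. If this feedback has several stable outcomes, two markets with the same structure and incentives can carry different amounts of disease, and a temporary shock can have a permanent effect. Here we ask which trade networks permit this.

The economics of infection in trade has been studied without an explicit network [2], and multiple equilibria are familiar from interdependent security games [3]. McAlister et al. [1] placed decisions and contagion together on an acyclic network. They computed long-run infection probabilities by forward substitution and proved that best responses exist. They left the existence and stability of equilibria open, and reported that their simulations suggested monostability.

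For network games in general, the standard uniqueness theorems bound the strength of interactions by an eigenvalue or norm of the network [4, 5], or test a given interaction matrix for the P-matrix property [6]. Both require knowing how strongly players react, which is hard to measure in wildlife trade. We want a condition on the network alone, of the kind Milchtaich [7] found for congestion games.

Our methods are closest to those used for multistationarity in biological and chemical systems. There, several steady states require a positive feedback loop [8], and injectivity is tested through parities of cycles [9] or signs of products of minors [10]. We borrow these ideas. Excluding positive loops would be far too restrictive here, since one appears whenever two buyers share two sellers. However, the same trade volumes carry infection down and scrutiny up, and this makes some positive loops harmless. We determine exactly which.

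Our results concern *regular screening games*. In these games buyers reject infected lots, the payoff from a completed trade does not depend on the partner, and best responses are unique and monotone. The main result, Theorem 2, says that all such games on a network have a unique pure equilibrium if and only if the network is *untwisted*, a sign condition on its path matrix.

Section 2 gives the model and hypotheses. Section 3 defines twisted networks and characterizes the graphs that admit twisted weights. Section 4 proves the main theorem and then treats subsidies, stability and computation. Section 5 classifies the five networks simulated in [1], exactly one of which is twisted. Section 6 discusses uses and limits.

## 2. Trade Network Contagion with Screening

Let $V=\{1,\dots,n\}$ be the set of players. A *trade network* is a strictly lower triangular, nonnegative matrix $W=(w_{ij})$ with row sums at most 1. When $w_{ij}>0$, player $i$ buys from $j$ and we draw an arc $j\to i$. A *dealer* is a player who both buys and sells.

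Player $i$ has an infection state $I_i\in\{0,1\}$ and chooses $x_i$ from a nonempty compact convex set $\Omega_i\subset\mathbb R^s$. Write $X=(x_1,\dots,x_n)$. The player rejects an infected lot with probability $\sigma_i(x_i)$, so it completes a purchase from $j$ with probability
$$a_{ij}(X,I_j)=w_{ij}\bigl(1-\sigma_i(x_i)I_j\bigr).$$
It receives $c_i(x_i)$ for a completed purchase, $b_i(x_i)$ for a completed sale, and an intrinsic payoff $d_i(x_i,I_i)$. It is infected by the environment with probability $\beta_i(x_i)$ and by an accepted infected lot with probability $\alpha_i(x_i)$, where $\alpha_i+\beta_i\le1$. It recovers with probability $f_i(x_i)>0$. All these functions are continuous and may differ between players.

The stationary infection probabilities of [1, Theorem 1] are then $p_i=\phi_i(x_i,q_i)$, where
$$q_i=\sum_jw_{ij}p_j,\qquad \phi_i(x,q)=\frac{\beta_i(x)+\alpha_i(x)(1-\sigma_i(x))q}{f_i(x)+\beta_i(x)+\alpha_i(x)(1-\sigma_i(x))q}.$$
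This formula treats neighboring infection states as independent. As in [1], we use it to define long-run payoffs. Note that $\phi_i$ is nondecreasing in $q$.

We call $q_i$ the *exposure* of player $i$, and $y_i=\sum_kw_{ki}\sigma_k(x_k)$ the *scrutiny* it faces. The long-run payoff [1, equation (7)] is $U_i(x_i,q_i,y_i)$, where, with $\phi_i=\phi_i(x,q)$,
$$U_i(x,q,y)=(1-\phi_i)d_i(x,0)+\phi_id_i(x,1)+c_i(x)\Bigl(\sum_jw_{ij}-\sigma_i(x)q\Bigr)+b_i(x)\Bigl(\sum_kw_{ki}-y\phi_i\Bigr).$$
Because the network is acyclic, neither $q_i$ nor $y_i$ depends on $x_i$. As $X$ varies, they range over compact intervals $Q_i$ and $Y_i$. The game is *regular* if the following hold on $Q_i\times Y_i$ for every $i$.

- **H1)** $U_i(\cdot,q,y)$ has a unique maximizer $\chi_i(q,y)$.
- **H2)** The screening level $\Sigma_i(q,y)=\sigma_i(\chi_i(q,y))$ is nondecreasing in $q$ and in $y$.
- **H3)** If $i$ has a customer, the infection probability $P_i(q,y)=\phi_i(\chi_i(q,y),q)$ is nondecreasing in $q$ and nonincreasing in $y$.

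In words, dirtier supplies never make a player screen less, and never make a seller overreact so much that it ends up cleaner. Closer scrutiny never makes a player laxer or dirtier. A player with a single strategy, such as a defector in the sense of [1], always satisfies these hypotheses. Lemma 3 in the Appendix gives sufficient conditions in terms of derivatives.

Regularity restricts only the directions of responses, not their size. For example, take $\sigma=x\in[0,\bar x]$ with $\bar x<1$, and put $z=1-x$. Let $\beta=\beta_0z$, $c=0$ and $d=-kz^{-\gamma}-\ell I$, where $\alpha,\beta_0,f,b,k,\gamma,\ell$ are positive constants with $\beta_0+\alpha\le f$. The odds of infection are $\Lambda=z(\beta_0+\alpha q)/f\le1$, and $\partial_xU$ has the sign of
$$(\ell+by)\,z^\gamma\frac{\Lambda}{(1+\Lambda)^2}-k\gamma .$$
This expression increases in $z$, $q$ and $y$, and it decreases in $q$ when $\Lambda$ is held fixed. Hence H1–H3 hold for all values of the cost, the loss and the selling price.

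Throughout, *equilibrium* means pure Nash equilibrium. In a regular game the equilibria are the fixed points of the best response map $\Psi(X)=[\chi_i(q_i(X),y_i(X))]_{i=1}^n$.

## 3. Twisted Networks

For a nonnegative diagonal matrix $A=\operatorname{diag}(A_1,\dots,A_n)$, define the *path matrix*
$$G_A=W(\mathrm{Id}-AW)^{-1}=W+WAW+WAWAW+\cdots.$$
The sum is finite. Its $(i,j)$ entry adds up the directed paths from $j$ to $i$, with a factor $A_k$ for each intermediate player $k$. When $A_k=\alpha_k(1-\sigma_k)$, the column sums of $AG_A$ are the reproduction numbers used for the weighted risk in [1].

**Definition.** The network $W$ is *twisted* if some minor of $G_A$ takes both a positive and a negative value as $A$ ranges over the nonnegative diagonal matrices. Otherwise it is *untwisted*.

This is a finite condition on $W$. Write $M[T,S]$ for the submatrix of $M$ with rows $T$ and columns $S$, and $TK$ for the list $T$ followed by the list $K$. Write $A_K=\prod_{k\in K}A_k$. Empty determinants equal 1.

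**Lemma 1.** *Let $S,T\subseteq V$ have equal size. Then*
$$\det G_A[T,S]=\sum_{K\subseteq V\setminus(S\cup T)}m_KA_K,\qquad m_K=(-1)^{|K|}\det W[TK,SK].$$
*The network is twisted if and only if $m_Km_L<0$ for some $S,T,K,L$.*

*Proof.* Since $\det(\mathrm{Id}-AW)=1$, taking a Schur complement gives
$$\det G_A[T,S]=\det\begin{pmatrix}W[T,S]&W[T,V]\\-(AW)[V,S]&\mathrm{Id}-AW\end{pmatrix}.$$
The lower row indexed by $k$ is a unit vector minus $A_kW[k,SV]$. Expand by linearity in these rows, and let $K$ be the set of rows where the second summand is chosen. The resulting term is $m_KA_K$. It vanishes if $K$ meets $S\cup T$, because a row or column is then repeated.

If no two coefficients have opposite signs, the minor cannot change sign. Conversely, if $m_K\ne0$, set $A_k=t$ on $K$ and $A_k=0$ elsewhere. For large $t$ the minor has the sign of $m_K$. ∎

We will see that the differences $u$ in infection and $v$ in screening between two equilibria satisfy a system of the form
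$$u=AWu-BW^\top v,\qquad v=CWu+DW^\top v. \tag{1}$$

**Lemma 2.** *If $W$ is untwisted, then (1) forces $u=v=0$ for all nonnegative diagonal $A,B,C,D$. If $W$ is twisted, then (1) has a solution with $v\ne0$ for some diagonal $A,B,C,D$ with positive diagonal entries.*

*Proof.* Put $\xi=Wu$ and $\eta=W^\top v$. Then (1) reads
$$u=-(\mathrm{Id}-AW)^{-1}B\eta,\qquad v=(\mathrm{Id}-DW^\top)^{-1}C\xi,$$
so $\xi=-G_AB\eta$ and $\eta=G_D^\top C\xi$. Conversely, any $\xi,\eta$ satisfying these last two equations give a solution of (1) with $Wu=\xi$. A nonzero solution therefore exists exactly when $\Delta=\det(\mathrm{Id}+G_ABG_D^\top C)$ vanishes. Expanding in principal minors and applying the Cauchy–Binet formula gives
$$\Delta=1+\sum_{|S|=|T|\ge1}B_S\,C_T\,\det G_A[T,S]\,\det G_D[T,S]. \tag{2}$$
If $W$ is untwisted, every term is nonnegative, so $\Delta\ge1$.

If $W$ is twisted, choose $A,D,S,T$ with $\det G_A[T,S]\det G_D[T,S]<0$. Let $B$ equal $t$ on $S$ and $C$ equal 1 on $T$, both vanishing elsewhere. Then $\Delta$ is a polynomial in $t$ with negative leading coefficient, so $\Delta<0$ for large $t$. This persists when we add a small positive number to every diagonal entry of all four matrices. Since $\Delta=1$ at $B=0$, multiplying $B$ by a suitable number in $(0,1)$ gives $\Delta=0$. The resulting nonzero solution has $v\ne0$, because $u=AWu$ forces $u=0$. ∎

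Often one knows who trades with whom but not how much. By a *cycle* we mean a simple cycle of the underlying undirected graph. A player on a cycle is a *peak* if it sells to both of its neighbors on the cycle, a *valley* if it buys from both, and a *relay* otherwise. A *twisted cycle* is one with at least one relay and an even number of peaks. The smallest is
$$1\to3\to5\leftarrow2\to4\leftarrow1,$$
with peaks 1 and 2, valleys 4 and 5, and relay 3.

**Theorem 1.** *An acyclic digraph is untwisted for every choice of positive arc weights if and only if it has no twisted cycle. For a digraph with $n$ vertices and $e$ arcs, this can be decided in time $O(n(n+e))$.*

*Proof.* Form a bipartite graph $H$ with a selling vertex $i^+$ and a buying vertex $i^-$ for each player. It has a *trade edge* $j^+i^-$ for each arc $j\to i$ and an *internal edge* $i^-i^+$ for each player. For a cycle $Z$ of $H$, let $k(Z)$ count its internal edges, and let $r(Z)$ count the selling vertices that meet two of its trade edges. Its length is $2(k(Z)+r(Z))$. Call $Z$ *bad* if $k(Z)\ge1$ and $r(Z)$ is even.

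*Step 1: bad cycles exist exactly when twisted cycles do.* A twisted cycle lifts to a bad cycle, with an internal edge at each relay. Conversely, let $Z$ be a shortest bad cycle. Suppose it contains $i^-$ and $i^+$ but not the edge between them. That edge splits $Z$ into two shorter cycles $Z_1,Z_2$, each containing an internal edge, with $r(Z_1)+r(Z_2)=r(Z)-1$. One of them is bad, a contradiction. Contracting the internal edges of $Z$ therefore repeats no player, and it gives a cycle with $k(Z)$ relays and $r(Z)$ peaks.

*Step 2: a formula for $m_Km_L$.* Fix $S,T,K,L$ as in Lemma 1. Moving $K\cap L$ into both $S$ and $T$ multiplies $m_K$ and $m_L$ by the same sign, so we may assume $K\cap L=\emptyset$.

Let $H'$ have the selling vertices of $S\cup K\cup L$ and the buying vertices of $T\cup K\cup L$. Give it all trade edges between these vertices, with weights $w_{ij}$, and the internal edges of $K\cup L$, with weight $-1$. Order its two sides as $SKL$ and $TKL$, so that each perfect matching has a sign.

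The perfect matchings $\mu$ whose internal edges are exactly those of $L$ have total signed weight $(-1)^{|L|}\det W[TK,SK]$. The perfect matchings $\nu$ whose internal edges are exactly those of $K$ have total signed weight $(-1)^{|K|}\det W[TL,SL]$. Hence
$$m_Km_L=\sum_{\mu,\nu}\operatorname{sgn}(\mu)\operatorname{sgn}(\nu)\operatorname{wt}(\mu)\operatorname{wt}(\nu).$$

We superpose the two matchings, as in Kasteleyn's method [11]. Their union consists of shared edges and disjoint alternating cycles, and a cycle of length $2l$ contributes $(-1)^{l-1}$ to $\operatorname{sgn}(\mu)\operatorname{sgn}(\nu)$. Including the weights of its internal edges, a cycle $Z$ contributes $(-1)^{r(Z)-1}w(Z)$, where $w(Z)$ is the product of its trade weights.

Since $K\cap L=\emptyset$, every internal edge of $H'$ lies on one of these cycles. Group the pairs $(\mu,\nu)$ by the family $\mathcal Z$ of alternating cycles that contain an internal edge. The internal edges determine $\mu$ and $\nu$ on these cycles. The vertices left over correspond to sets $S_{\mathcal Z}\subseteq S$ and $T_{\mathcal Z}\subseteq T$, on which $\mu$ and $\nu$ range independently over all perfect matchings by trade edges. Therefore
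$$m_Km_L=\sum_{\mathcal Z}\bigl(\det W[T_{\mathcal Z},S_{\mathcal Z}]\bigr)^2\prod_{Z\in\mathcal Z}(-1)^{r(Z)-1}w(Z). \tag{3}$$

*Step 3: the equivalence.* If there is no bad cycle, every term of (3) is nonnegative, and $W$ is untwisted by Lemma 1.

Given a twisted cycle, let $S$ be its peaks and $T$ its valleys. Its lift has two perfect matchings. Let $L$ and $K$ be the players whose internal edges lie in the first and second, respectively. With weight 1 on the arcs of the cycle and 0 elsewhere, (3) has one nonzero term, equal to $-1$. The product stays negative when the other arcs receive small positive weights, and when all weights are scaled to meet the bound on row sums.

*Step 4: the test.* Replace each internal edge of $H$ by a path of length three. A cycle $Z$ now has length $4k(Z)+2r(Z)$. So there is no bad cycle exactly when, for each $i$, every other simple path from $i^-$ to $i^+$ has length $3\pmod 4$. Arkin, Papadimitriou and Yannakakis [12] decide in linear time whether all simple paths between two given vertices of an undirected graph have a given length modulo a fixed integer. We run their algorithm $n$ times. ∎

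The squares in (3) explain why cycles without relays are harmless. A market in which many buyers share many sellers contains many positive feedback loops, but these alone cannot change the sign of (2).

## 4. Equilibrium Results

### 4.1. Existence and uniqueness

Call an equilibrium *locked in* if $\Psi$ is constant on a neighborhood of it in the strategy space. From nearby profiles, myopic best response reaches such an equilibrium as soon as every player has moved once, in any order.

**Theorem 2.** *Let $W$ be a trade network.*

*(a) Every regular game on $W$ has an equilibrium.*

*(b) If $W$ is untwisted, every regular game on $W$ has exactly one equilibrium.*

*(c) If $W$ is twisted, some regular game on $W$ has two locked-in equilibria with different infection probabilities. The game can be chosen with scalar strategies, smooth payoffs and unit prices $b_i=1$, $c_i=-1$.*

*Consequently, an acyclic digraph gives a unique equilibrium for all trade volumes and all regular games if and only if it has no twisted cycle.*

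*Proof.* (a) By H1 and Berge's maximum theorem, $\Psi$ is continuous. It has a fixed point by Brouwer's theorem.

(b) Let $X$ and $X'$ be equilibria. Put $v_i=\sigma_i(x_i')-\sigma_i(x_i)$. Put $u_i=p_i'-p_i$ if $i$ has a customer, and $u_i=0$ otherwise. In the second case column $i$ of $W$ vanishes, so $q'-q=Wu$ and $y'-y=W^\top v$. Changing one argument at a time,
$$v_i=\bigl[\Sigma_i(q_i',y_i')-\Sigma_i(q_i,y_i')\bigr]+\bigl[\Sigma_i(q_i,y_i')-\Sigma_i(q_i,y_i)\bigr]=C_i(q_i'-q_i)+D_i(y_i'-y_i).$$
Here $C_i$ and $D_i$ are difference quotients, taken to be 0 when the argument does not change. They are nonnegative by H2. In the same way, H3 gives
$$u_i=A_i(q_i'-q_i)-B_i(y_i'-y_i)$$
with $A_i,B_i\ge0$, where we take $A_i=B_i=0$ if $i$ has no customer. Thus (1) holds, and Lemma 2 gives $u=v=0$. Then $q'=q$ and $y'=y$, so $X'=X$ by H1.

(c) Take positive $A,B,C,D$ and a solution of (1) with $v\ne0$ from Lemma 2. Define the diagonal matrices $g=BD^{-1}$ and $h=A+gC$. Then (1) gives $u=hWu-gv$, so $Wu=-G_hgv$ and
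$$v=(DW^\top-CG_hg)v.$$
Since $g_iC_i<h_i$, there is $\kappa>1$ with $\kappa g_iC_i<h_i$ for all $i$. Apply Lemma 4 of the Appendix to $g,h,\kappa C,\kappa D$, with $t_i=|v_i|$. Its matrix $J$ satisfies $Jv=\kappa v$.

At the profile $X=v$, each player with $v_i\ne0$ is at an endpoint of its strategy interval. By (5), its rescaled marginal payoff tends to a positive multiple of $(\kappa-1)v_i$. For small $\tau$, the marginal payoff at that endpoint therefore points strictly outward, and it still does so when the other strategies move slightly. By concavity, the endpoint remains the best response. Players with $v_i=0$ have only one strategy. Hence $v$ is a locked-in equilibrium, and so is $-v$ by the same argument.

Finally, by (5), $\tau^{-1}(p(v)-p(-v))$ tends to $-2(\mathrm{Id}-hW)^{-1}gv\ne0$. ∎

### 4.2. Subsidies

A subsidy changes the behavior of the recipient's customers and suppliers, and their reactions come back to the recipient. On an untwisted network they cannot reverse its effect on the recipient.

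**Theorem 3.** *Let $X$ be the equilibrium of a regular game on an untwisted network. Suppose $\Omega_i$ is an interval, $\sigma_i$ is nondecreasing, and $\phi_i$ is nonincreasing in $x$. Add any nondecreasing function of $x_i$ to the payoff of $i$. Then every equilibrium $X'$ of the new game has $x_i'\ge x_i$ and $p_i'\le p_i$.*

*Proof.* Let $\tilde x=\chi_i(q_i',y_i')$ be the best response without the subsidy. Every $x<\tilde x$ is strictly worse than $\tilde x$ before the subsidy, and so also after it. Thus $x_i'\ge\tilde x$.

Define $u,v$ as in Theorem 2(b), and put $\xi=q_i'-q_i$ and $\eta=y_i'-y_i$. The rows of (1) for players other than $i$ hold as before. The rows for $i$ hold with nonnegative coefficients provided that
$$u_i\in\mathcal U=\mathbb R_{\ge0}\,\xi-\mathbb R_{\ge0}\,\eta,\qquad v_i\in\mathcal V=\mathbb R_{\ge0}\,\xi+\mathbb R_{\ge0}\,\eta.$$
Both sets are intervals containing 0. If $i$ has no customer, then $u_i=0$ and only $v_i$ needs checking. Suppose the conclusion fails.

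If $x_i'<x_i$, then
$$\sigma_i(\tilde x)-\sigma_i(x_i)\le v_i\le0,\qquad \phi_i(x_i,q_i')-p_i\le p_i'-p_i\le\phi_i(\tilde x,q_i')-p_i.$$
The first pair of bounds lies in $\mathcal V$ by H2. When $i$ has a customer, the second pair lies in $\mathcal U$, by H3 and the monotonicity of $\phi_i$ in $q$.

If instead $x_i'\ge x_i$ and $p_i'>p_i$, then $\xi>0$ and $u_i,v_i\ge0$. Again $u_i\in\mathcal U$ and $v_i\in\mathcal V$.

In both cases Lemma 2 gives $\xi=\eta=0$. Then $x_i'\ge\tilde x=x_i$ and $p_i'\le p_i$, a contradiction. ∎

### 4.3. Stability of myopic adjustment

Uniqueness does not imply stability. Consider the gradual best response dynamics $\dot X=\Psi(X)-X$.

**Theorem 4.** *(a) If $W$ has no dealer and every player satisfies the hypotheses of Lemma 3, then an interior equilibrium is locally asymptotically stable.*

*(b) If $W$ is untwisted and has a dealer, then there is a regular game on $W$ whose only equilibrium is unstable.*

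*Proof.* (a) List the players who do not buy first, and let $W_0$ be the block of $W$ from these players to the buyers. By the implicit function theorem, $\Psi$ is $C^1$ near the equilibrium, with derivative
$$\begin{pmatrix}0&E_1W_0^\top E_2\\-E_3W_0E_4&0\end{pmatrix}$$
for nonnegative diagonal $E_1,\dots,E_4$. If $\lambda\neq0$ is an eigenvalue, then $-\lambda^2$ is an eigenvalue of $(E_4E_1)(W_0^\top E_2E_3W_0)$. This is a product of two positive semidefinite matrices, so $\lambda$ is purely imaginary. Every eigenvalue of the linearized dynamics therefore has real part $-1$.

(b) Choose arcs $j\to k\to i$. Apply Lemma 4 with $t=1$ for these three players and $t=0$ for the rest. Take all entries of $g,h,D$ equal to 1 and those of $C$ equal to $1/2$, except that $D_k=R$ and $g_k=1/R$ for some $R\ge1$. Write $\gamma_{ab}$ for the entries of $G_h$. The restriction of $J$ to $(j,k,i)$ is
$$J_0=\begin{pmatrix}0&w_{kj}&w_{ij}\\-\gamma_{kj}/2&0&Rw_{ik}\\-\gamma_{ij}/2&-\gamma_{ik}/(2R)&0\end{pmatrix}.$$
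Its characteristic polynomial is $\lambda^3+a_1\lambda+a_0$. Here $a_1$ does not depend on $R$, while $a_0=\tfrac12Rw_{kj}w_{ik}\gamma_{ij}+O(1/R)\to\infty$. The roots are therefore asymptotic to $a_0^{1/3}$ times the cube roots of $-1$. Fix $R$ so that two roots have real part above 1 and none equals 1.

By (5), the limiting first order conditions have a nondegenerate zero at the origin. For small $\tau$ there is thus an equilibrium near the origin, and the derivative of $\Psi$ there tends to $J_0$. This equilibrium is unstable, and it is the only one by Theorem 2. ∎

### 4.4. Computing equilibria

Acyclicity makes infection probabilities easy to compute, but the same is not true of equilibria. A *three-tier* network has arcs only from producers to distributors and from distributors to consumers. In an *$\varepsilon$-equilibrium*, no player can gain more than $\varepsilon$ by deviating.

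**Theorem 5.** *For $\varepsilon=1/20000$, finding an $\varepsilon$-equilibrium of a regular game is PPAD-hard. This holds on three-tier networks in which each player has at most three partners, with all functions drawn from a fixed finite list.*

*Proof.* We reduce from Pure-Circuit, which asks for a value in $\{0,1,\bot\}$ at each node of a possibly cyclic circuit. A NOT or NOR gate must output 1 if all its inputs are 0, and 0 if some input is 1. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$. The problem is PPAD-complete even when each node is the output of exactly one gate and the input of exactly one gate [13, Corollary 2.3].

We pass through threshold gates, in the manner of [13, 14]. Give each node $v$ a set $N_v$ of inputs and a threshold $\theta_v$, and seek numbers $z_v\in[0,1]$ such that
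$$\sum_{u\in N_v}z_u\le\theta_v\ \Rightarrow\ z_v\ge0.9,\qquad \sum_{u\in N_v}z_u\ge\theta_v+0.01\ \Rightarrow\ z_v\le0.1. \tag{4}$$
Read $[0,0.1]$ as 0, $[0.9,1]$ as 1, and other values as $\bot$. Threshold $1/2$ implements NOT and NOR. For PURIFY, feed the input to two new nodes with thresholds $0.3$ and $0.7$, and follow each by NOT. Each $N_v$ then has at most two elements, and each node belongs to at most two of these sets.

For every node $v$, create a producer, a consumer, and two distributors called the *carrier* and the *messenger*. Both distributors buy from the producer with weight 1. The consumer of $v$ buys with weight $1/3$ from the carrier of $v$, and from the messenger of every $v'$ with $v\in N_{v'}$. The carrier has one strategy, with $\sigma=\beta=b=c=d=0$ and $\alpha=f=1/2$, so its infection probability is $q/(1+q)$. The other players have $\Omega=[0,1]$, $\alpha=0$ and $f=1-\beta$, so that $\phi=\beta$. Their intrinsic payoff is $d=-\theta x-x^2/200$, and their remaining data are as follows.

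| Player | $\sigma$ | $\beta$ | $b$ | $c$ | $\theta$ |
|---|---|---|---|---|---|
| producer | $0$ | $(1-x)/2$ | $2$ | $0$ | $1/2$ |
| messenger | $x$ | $(1-x)/100$ | $300$ | $0$ | $\theta_v$ |
| consumer | $x$ | $0$ | $0$ | $-3$ | $1/6$ |

Let $z_v$ be the consumer's strategy. Up to terms free of $x$, each of these three players has payoff $(\zeta-\theta)x-x^2/200$. For the messenger, $\zeta=\sum_{u\in N_v}z_u$. For the producer, $\zeta$ is the messenger's strategy. For the consumer, $\zeta$ is the carrier's infection probability plus a number in $[0,0.02]$. The best response is $100(\zeta-\theta)$ truncated to $[0,1]$, so the game is regular. A player at distance $\delta$ from its best response loses at least $\delta^2/200$, so $\delta\le0.1$ in an $\varepsilon$-equilibrium.

If $\sum_{u\in N_v}z_u\le\theta_v$, the messenger plays at most $0.1$, and hence so does the producer. The producer's infection probability is then at least $0.45$ and the carrier's exceeds $0.3$, so $z_v\ge0.9$. If the sum is at least $\theta_v+0.01$, both play at least $0.9$. The consumer then has $\zeta\le0.07$, so $z_v\le0.1$. This proves (4). ∎

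## 5. Examples

A twisted cycle needs two peaks, two valleys and a relay. Regular games therefore have a unique equilibrium on forests, on networks without dealers, and on all networks with at most four players. We now classify the five networks of [1, Section 5].

### 5.1. Symmetric and asymmetric networks

In a three-tier network, a cycle moves between the producer side and the consumer side only at relays, so it has an even number of them. If there are only two distributors, a cycle with a relay must consist of one producer, both distributors and one consumer. It has one peak. Both eight-player networks of [1] are therefore untwisted, whatever their trade volumes.

### 5.2. Monopoly effects

The fifteen-player networks have two producers, three distributors who buy evenly from both, and ten consumers. Let $A_1,A_2,A_3$ be the entries of $A$ at the distributors.

In the *total monopoly*, only one distributor has customers. No cycle has a relay, so the network is untwisted.

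In the *competitive* network, every consumer buys evenly from all three distributors. After zero and repeated rows and columns are removed, $G_A$ becomes
$$\begin{pmatrix}1/2&0\\(A_1+A_2+A_3)/6&1/3\end{pmatrix}.$$
No minor changes sign, so this network is also untwisted.

In the *mild monopoly*, some consumer buys evenly from distributors 1 and 2, and another buys evenly from distributors 2 and 3. Take these two consumers as rows, and take a producer and distributor 2 as columns. The minor is
$$\det\begin{pmatrix}(A_1+A_2)/4&1/2\\(A_2+A_3)/4&1/2\end{pmatrix}=\frac{A_1-A_3}{8}.$$
This network is twisted. It is the only one of the five on which a regular game can have several equilibria.

The corresponding term of (2) is negative when $(A_1-A_3)(D_1-D_3)<0$, which shows the mechanism. Suppose distributor 1 mainly passes infection down and distributor 3 mainly passes scrutiny up. If the producer relaxes, the customers of distributor 1 see more infection and screen harder. Distributor 2 responds by cleaning up. The customers it shares with distributor 3 then screen less, distributor 3 relaxes, and the producer's choice is confirmed.

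The competitive network is untwisted only because its market shares are exactly balanced. If one consumer's shares become $(\frac13+\delta,\frac13,\frac13-\delta)$, the analogous minor is $\pm\delta(A_1-A_3)/6$, and the network is twisted for every small $\delta\neq0$.

## 6. Discussion and Applications

Theorem 2 says when network data suffice to rule out multiple equilibria among regular players. On an untwisted network, equilibrium risk is a well-defined function of the incentives, however different or sensitive the players are. This remains true if any set of players defects to fixed strategies, and myopic best response can terminate at only one profile. On a twisted network, history can matter. In the games of Theorem 2(c), temporarily requiring everyone to play the other equilibrium changes infection levels permanently.

Dealers are responsible for each difficulty found here. Without them, the equilibrium of a regular game is unique, and it is locally stable in the smooth interior case. A single dealer permits instability, a twisted cycle permits bistability for suitable volumes, and one tier of dealers permits computational hardness.

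The results have limits. They concern the long-run payoffs of [1], not the exact infection chain. They assume that the payoff from a completed trade does not depend on the partner. The toy model of [1] lets the purchase price depend on the seller's strategy, so Section 5 classifies its networks and does not settle that particular payoff. Twisting shows that bistability is possible, not that it is likely, since our construction uses rare infection and players who differ from one another. Finally, our polynomial test applies to graphs, while the criterion for given weights involves exponentially many minors.

When a network is twisted, equation (2) still indicates what to measure. The possible negative terms are indexed by the minors that change sign, and these identify the traders whose responses decide whether the market can tip.

## Appendix A. Two Necessary Lemmas

**Lemma 3.** *Suppose $\Omega_i$ is an interval, the functions defining player $i$ are $C^2$, and $\sigma_i$ is nondecreasing. Suppose that $U=U_i$ and $\phi=\phi_i$ satisfy*
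$$U_{xx}<0,\quad U_{xq}\ge0,\quad U_{xy}\ge0,\quad\phi_x\le0,\quad|\phi_x|\,U_{xq}\le\phi_q\,|U_{xx}|$$
*on $\Omega_i\times Q_i\times Y_i$. Then player $i$ satisfies H1–H3.*

*Proof.* By compactness, $U$ is uniformly strongly concave in $x$, so its maximizer $\chi$ is unique and Lipschitz. Fix $y$, and let $q$ be an interior point of $Q_i$ at which $\chi_q$ exists. If $\chi(q,y)$ is an endpoint of $\Omega_i$, then $\chi_q=0$. Otherwise $\chi_q=U_{xq}/|U_{xx}|$. In both cases $\chi_q\ge0$ and $\partial_qP_i=\phi_q-|\phi_x|\chi_q\ge0$. The same argument gives $\chi_y\ge0$ and $\partial_yP_i\le0$ for almost every $y$ when $q$ is fixed. Integrating these inequalities gives H2 and H3. ∎

**Lemma 4.** *Let $g,h,C,D$ be diagonal matrices with positive diagonal entries and $g_iC_i<h_i$. Let $\Omega_i=[-t_i,t_i]$ with $t_i\ge0$, and put $J=DW^\top-CG_hg$. For all small $\tau>0$ there is a regular game on $W$ with these strategy sets and with $b_i=1$, $c_i=-1$, whose payoffs are smooth and strictly concave in each player's own strategy. As $\tau\to0$,*
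$$\tau^{-2}\,\partial_xU_i\bigl(x_i,q_i(X),y_i(X)\bigr)\to\frac{g_i}{D_i}\bigl((JX)_i-x_i\bigr),\qquad \tau^{-1}p(X)\to(\mathrm{Id}-hW)^{-1}g(t-X), \tag{5}$$
*uniformly in $X$, together with first derivatives.*

*Proof.* Fix $f\in(0,1)$ with $fh_i\le1/2$ for all $i$. Dropping the index $i$, give each player the recovery probability $f$ and
$$\alpha=fh,\quad\beta(x)=\tau fg(t-x),\quad\sigma(x)=\tau(t+x),\quad d(x,I)=\tau^2e(x)-\tau\ell(x)I.$$
Here $\ell$ is affine, positive on $\Omega_i$, with slope $\ell'=(1-gC/D)/h$. The quadratic $e$ is chosen below. For small $\tau$ all probabilities are admissible.

Write $q=\tau\hat q$ and $y=\tau\hat y$. Then
$$\hat\phi:=\frac{\phi}{\tau}=\frac{\Lambda}{1+\tau\Lambda},\qquad\Lambda=g(t-x)+h\bigl(1-\tau(t+x)\bigr)\hat q.$$
Up to an additive constant, $U/\tau^2$ equals
$$\hat U=e(x)-(\ell(x)+\hat y)\hat\phi+(t+x)\hat q.$$
On bounded sets of $(x,\hat q,\hat y)$, these functions are jointly smooth in all variables, including $\tau$ near 0. By forward substitution, $p(X)/\tau$ is likewise smooth in $(\tau,X)$.

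At $\tau=0$ we have $\hat\phi=g(t-x)+h\hat q$, which gives the second limit in (5). In vector form, $\hat q(X)\to G_hg(t-X)$ and $\hat y(X)=W^\top(t+X)$. In particular, the attainable values of $\hat q$ and $\hat y$ stay in a fixed compact box. Put $\bar q=G_hgt$ and $\bar y=W^\top t$.

At $\tau=0$, each player has
$$\hat U_x=\bigl[e'(x)-\ell'g(t-x)+g\ell(x)\bigr]+\frac{gC}{D}\hat q+g\hat y.$$
Choose $e$ so that the bracket equals $-\frac gD(x+C\bar q+D\bar y)$. Then
$$\hat U_x=\frac gD\bigl(C(\hat q-\bar q)+D(\hat y-\bar y)-x\bigr),$$
and substituting $\hat q(X)$ and $\hat y(X)$ gives the first limit in (5).

Finally, at $\tau=0$,
$$\hat U_{xx}=-g/D,\quad\hat U_{x\hat q}=gC/D,\quad\hat U_{x\hat y}=g,\quad\hat\phi_x=-g,\quad\hat\phi_{\hat q}=h.$$
Since $gC<h$, all five inequalities of Lemma 3 hold strictly. They persist on the compact box for small $\tau$, and they are unchanged by the rescaling. The game is therefore regular. ∎
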